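# Distributed and Recursive Parameter Estimation in Linear State-Space Models Without Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each sensor in a network observes the noisy output of a linear state-space system that depends on a common unknown parameter. Ram, Veeravalli and Nedić gave a distributed and recursive algorithm for this problem and showed that, for stable systems, it converges to a local minimum of the prediction error. We give an algorithm that needs no stability and finds a global minimum, which is the true parameter when the model is identifiable. Stable, unit-circle and explosive modes may occur together, and the sensors need not know which are present. With fourth moments and a nondegenerate parametrization, the error is $O(\sqrt{\log\log N/N})$ almost surely. The only restriction on the spectrum is that explosive eigenvalues have geometric multiplicity one, which is automatic for scalar measurements. We prove that without this restriction there is an identifiable model in which no estimator, even a centralized one, is consistent.

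## I. Introduction

Sensor networks are often used to learn a parameter of a process that evolves in time. It is desirable that the sensors keep their measurements to themselves and that their memory does not grow. Ram, Veeravalli and Nedić [1] met both requirements for parametrized linear state-space models. Their incremental recursive prediction error (IRPE) algorithm builds on the centralized method in [2]. Their main theorem [1, Theorem 2] states that the iterates converge to a local minimum of the mean square prediction error, provided that every model in the class is stable.

Both qualifications matter. In the experiments of [1], the IRPE is trapped away from the true parameter. Moreover, the gas-leak model used there is not stable, since gas accumulates in a closed room. Without stability the cost itself breaks down. For a random walk observed in noise, it is infinite at every incorrect value of the transition coefficient, so there is no mean gradient to follow.

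We remove both qualifications. Each sensor keeps the inverse of the sample covariance matrix of a short window of its measurements. The sample covariance may diverge, at different rates in different directions. We show that its inverse converges, and that the limit determines the Kalman predictor. The network then solves a system of equations in these limits by incremental passes around a cycle.

Several parts of this problem have been studied. Kar and Moura [3] give efficient distributed estimators for independent observations from exponential families. Gerber and Heine [4] obtain global convergence with constant memory for i.i.d. data. Simpson and Diehl [5] exclude spurious local minima when only the Kalman gain is unknown.

The closest work on unstable systems assumes that the state is observed exactly. Lai and Wei [6] prove strong consistency of least squares for scalar autoregressions with arbitrary roots, and Nielsen [7] treats the vector case. Least squares is inconsistent when an explosive eigenvalue has several independent eigenvectors [8], [9]. When the state is hidden, extended least squares needs a positive real condition [10], which can be avoided by regressions of growing order [11]. The finite-sample results [12], [13] allow eigenvalues on the unit circle but not outside it. Explosive systems are handled in [14] using known inputs and many independent trajectories.

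Our contribution is a convergence theorem for a single trajectory of a general parametrized model with hidden state and eigenvalues of arbitrary modulus. We know of no earlier result of this generality, even for an off-line estimator. We also show that the obstruction found in [8], [9] can defeat every estimator, and not only least squares.

We borrow several ideas. Splitting the state by the modulus of the eigenvalues follows [6]. One step of the proof is the block small-ball method of [15]. Our estimating equation is a form of bias-compensated least squares [16]. A slow global search that guides a fast local recursion appears in [4].

Sections II and III state the problem and the notation. Section IV outlines the method, and Section V collects known results. Section VI gives the algorithm and the main theorems. Sections VII and VIII discuss extensions and the gas-leak model, and Section IX concludes. The proofs are in the Appendix.

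## II. Problem Formulation

There are $m$ sensors. When the parameter is $x\in\mathbb R^d$, the measurements of sensor $i$ obey

$$\Theta_i(k+1)=D_i(x)\Theta_i(k)+W_i(k),\qquad r_i(k)=H_i\Theta_i(k)+V_i(k),\qquad k\ge1. \tag{1}$$

The state has dimension $q$ and the measurement has dimension $p$. The noise $e_i(k)=(W_i(k),V_i(k))$ is i.i.d. in $k$, with mean zero and covariance $\operatorname{diag}(Q_i(x),R_i)$, where $R_i\succ0$. The initial state is independent of this sequence and has a finite second moment. Nothing is assumed about the dependence between sensors.

The true parameter $x^*$ lies in a known set $X$. Only sensor $i$ knows $D_i,H_i,Q_i$ and $R_i$. As in [1], the algorithm must be

1. *distributed:* raw measurements are not transmitted;
2. *recursive:* each sensor stores a fixed number of real numbers.

Let $G_i(x)$ be the steady-state Kalman gain, $\Lambda_i(x)$ the innovation covariance, and $F_i=D_i-G_iH_i$. The filter

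$$E_i(z;x)=I-H_i(zI-F_i(x))^{-1}G_i(x)$$

maps the measurements to the prediction errors $\epsilon_i(k;x)$. The cost in [1] is

$$f(x)=\sum_{i=1}^m\limsup_{N\to\infty}\frac1N\sum_{k=1}^N\mathsf E\|\epsilon_i(k;x)\|^2,$$

which may now be infinite. Define

$$X^*=\{x\in X:\ E_i(\cdot\,;x)=E_i(\cdot\,;x^*)\text{ and }\Lambda_i(x)=\Lambda_i(x^*)\text{ for all }i\}.$$

By the optimality of the Kalman predictor, every point of $X^*$ is a global minimum of $f$. We call $x^*$ *identifiable* if $X^*=\{x^*\}$.

## III. Notation

An eigenvalue $\lambda$ is *unstable* if $|\lambda|\ge1$ and *explosive* if $|\lambda|>1$. The unstable subspace of a matrix is the sum of its generalized eigenspaces for unstable eigenvalues. A pair $(D,Q)$ is *stabilizable* if $w^HQw>0$ for every left eigenvector $w$ of $D$ with an unstable eigenvalue. A proper rational function is *stable* if its poles lie in $|z|<1$.

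We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\dagger$ for the pseudoinverse, and $\mathcal P_X$ for projection onto $X$. Order symbols involving random quantities hold with probability 1.

## IV. Algorithm Overview

### A. Cost function

Set $L=4q+1$ and stack $r_i(k),\dots,r_i(k+L-1)$ into a vector $Y_i(k)$. Under model $x$,

$$Y_i(k)=O_i(x)\Theta_i(k)+\nu_i(k).$$

Here $O_i(x)$ has block rows $H_iD_i(x)^l$, $0\le l<L$, and $\nu_i(k)$ is a linear function of $e_i(k),\dots,e_i(k+L-1)$. The covariance $\Sigma_i(x)$ of $\nu_i(k)$ is positive definite. Sensor $i$ maintains

$$S_i(N)=I+\sum_{k=1}^NY_i(k)Y_i(k)^T,\qquad \Pi_i(N)=N\,S_i(N)^{-1}.$$

We index the slots so that $Y_i(N)$ becomes available in slot $N$.

Let $M_i(x)$ be the orthogonal projector onto the orthogonal complement of the range of $\Sigma_i(x)^{-1}O_i(x)$. For symmetric $\Pi$, define

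$$\begin{aligned}\psi_i(x;\Pi)&=M_i(x)\big(\Sigma_i(x)^{-1}-\Pi\big),\\ c_i(x;\Pi)&=\|\psi_i(x;\Pi)\|_F+\max\big\{0,\,-\lambda_{\min}\big(\Sigma_i(x)^{-1}-\Pi\big)\big\}.\end{aligned}\tag{2}$$

If $\Pi=(\Sigma_i+O_i\Gamma O_i^T)^{-1}$ with $\Gamma\succeq0$, then

$$0\preceq\Sigma_i^{-1}-\Pi=\Sigma_i^{-1}O_i\Gamma O_i^T\Pi,$$

so $c_i(x;\Pi)=0$. This remains true in the limit as part of $\Gamma$ tends to infinity. Thus $c_i$ tests whether the window covariance is explained by model $x$ with some state covariance, finite or not.

### B. Overview of the minimization procedure

The network minimizes $\sum_ic_i$ on two time scales. A search evaluates one grid point per slot and supplies a shrinking ball. Inside that ball, the network takes one Gauss–Newton step per slot on the equations $\psi_i=0$.

## V. Preliminaries

### A. Kalman predictor

We omit the sensor index. If $(D,H)$ is observable and $(D,Q)$ is stabilizable, then $F$ is stable and $\Lambda\succ0$ [17]. The implicit function theorem, applied to the Riccati equation, shows that $G$ and $\Lambda$ are as smooth as $D$ and $Q$. Put

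$$\Phi(z;x)=H(zI-D)^{-1}Q(z^{-1}I-D^T)^{-1}H^T+R.$$

The following standard identities do not require $D$ to be stable:

$$E^{-1}=I+H(zI-D)^{-1}G,\qquad EH(zI-D)^{-1}=H(zI-F)^{-1},\qquad E\Phi E^H=\Lambda. \tag{3}$$

The last holds on $|z|=1$, away from the poles of $\Phi$.

### B. Limit theorems

We use four known facts.

**(P1)** [18, Lemma 1]. Let $\xi_k$ be martingale differences with bounded conditional variances, and let $u_k$ be predictable vectors. If $U_N=\sum_{k\le N}u_ku_k^T$ is eventually nonsingular and $\|U_N\|\to\infty$, then $\|U_N^{-1/2}\sum_{k\le N}u_k\xi_k\|=O(\log\|U_N\|)$.

**(P2)** [19]. Partial sums of stationary, ergodic, square-integrable martingale differences are $O(\sqrt{N\log\log N})$.

**(P3)** [20]. Partial sums of centered i.i.d. variables with a finite moment of order $\beta\in[1,2)$ are $o(N^{1/\beta})$.

**(P4)** [20]. Independent centered variables satisfy $\mathsf E|\sum_l\xi_l|\ge c\,\mathsf E(\sum_l\xi_l^2)^{1/2}$ for an absolute constant $c>0$.

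## VI. Incremental Inverse Covariance Algorithm

Fix a starting point $x_s\in\mathbb R^d$, and let $x_1=\mathcal P_X[x_s]$ and $X_0=X$. Time is divided into sweeps $j=1,2,\dots$. Sweep $j$ uses one slot for each point $g$ of the grid $2^{-j}\mathbb Z^d\cap[-j,j]^d$. In the first slot of a sweep, sensor $i$ saves a copy $\bar\Pi_i$ of its current $\Pi_i(N)$.

In slot $N$ of sweep $j$, the candidate $\xi=\mathcal P_X[g]$ and the estimate $x_N$ travel around the cycle with three running sums, initially zero. Let $J_i$ be the Jacobian of $\operatorname{vec}\psi_i(\cdot\,;\Pi_i(N))$ at $x_N$. Sensor $i$ computes

$$a_i=a_{i-1}+c_i(\xi;\bar\Pi_i),\qquad b_i=b_{i-1}+J_i^T\operatorname{vec}\psi_i(x_N;\Pi_i(N)),\qquad C_i=C_{i-1}+J_i^TJ_i. \tag{4}$$

Sensor $m$ gives the candidate the score $a_m+\|\xi-x_s\|/j$ and remembers the lowest-scoring candidate of the sweep. It also sets

$$x_{N+1}=\mathcal P_{X_{j-1}}\big[x_N-C_m^\dagger b_m\big]. \tag{5}$$

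At the end of sweep $j$, the winning candidate $p_j$ defines $X_j=\{x\in X:\|x-p_j\|\le1/j\}$.

### A. Convergence result

**Theorem 1.** *Suppose that the following hold for every sensor $i$.*

1. *The set $X$ is closed and convex. For all $x\in X$, the pair $(D_i(x),H_i)$ is observable and $(D_i(x),Q_i(x))$ is stabilizable.*
2. *The functions $D_i$ and $Q_i$ are twice differentiable on an open set containing $X$.*
3. *Every explosive eigenvalue of $D_i(x^*)$ has geometric multiplicity one.*

*Then the iterates (5) have the following properties with probability 1.*

*(a) Every limit point of $\{x_N\}$ belongs to $X^*$, and so is a global minimum of $f$. If $X$ is bounded and $x^*$ is identifiable, then $x_N\to x^*$.*

*(b) Suppose that the noise has a finite moment of some order greater than 2. Then, for Lebesgue-almost every $x_s$, the sequence $\{x_N\}$ converges to a point of $X^*$. If $x^*$ is identifiable, then $x_N\to x^*$ for every $x_s$.*

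*(c) Suppose that the noise has finite fourth moments, that $x^*$ is identifiable and interior to $X$, and that the derivative of $x\mapsto(E_i(\cdot\,;x),\Lambda_i(x))_{i\le m}$ at $x^*$ is injective. Then*

$$\|x_N-x^*\|=O\big(\sqrt{\log\log N/N}\big).$$

Condition 3 places no restriction on eigenvalues in the closed unit disc. It holds automatically when $p=1$, by observability. It also allows different sensors to share an explosive eigenvalue.

Compared with [1, Theorem 2], stability is dropped, controllability is weakened to stabilizability, and a local minimum is replaced by a global one. We place the smoothness assumption on $D_i,Q_i$ instead of $F_i,G_i$. Part (a) needs only second moments. Part (b) asks slightly more of $W_i$ than [1] does, and less of $V_i$.

### B. Communication requirements

Each sensor sends $O(d^2)$ numbers to one neighbor per slot. It stores $O(p^2q^2)$ numbers, besides the message and its own model. Neither these quantities nor its computation per slot depends on $N$ or $m$. As in [1], arithmetic is exact.

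### C. Necessity of the multiplicity condition

Take $m=1$, $p=q=2$ and $H=R=I$, with Gaussian noise and $\Theta(1)\sim\mathcal N(0,I)$. Let $X$ be the closed unit disc in $\mathbb R^2$, and set

$$K(x)=\|x\|^2I+\begin{bmatrix}x^{(1)}&x^{(2)}\\x^{(2)}&-x^{(1)}\end{bmatrix},\qquad D(x)=2I-\tfrac34K(x),\qquad Q(x)=I-\tfrac38K(x). \tag{6}$$

**Theorem 2.** *In model (6), Conditions 1 and 2 hold, every parameter is identifiable, and Condition 3 fails only at $x^*=0$. Any sequence of estimators that converges in probability to $0$ when $x^*=0$ is inconsistent at almost every $x^*$ on the unit circle.*

The estimators in Theorem 2 may use the entire record. Hence no algorithm satisfies Theorem 1(a) with Condition 3 deleted.

## VII. Extensions

### A. Faster rates for the unstable modes

Unstable eigenvalues can be learned faster than $N^{-1/2}$, and the stored statistics retain this information. Let $\hat x_N$ minimize

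$$\Psi_N(x)=\sum_{i=1}^m\big\|\psi_i(x;\Pi_i(N))\,S_i(N)^{1/2}\big\|_F^2$$

over the most recent set $X_j$. This uses no further statistics of the data, but it requires an exact minimization instead of a single pass.

**Theorem 3.** *Assume the conditions of Theorem 1(c), and let all moments of the noise be finite. For every $\varepsilon>0$, with probability 1, $\|\hat x_N-x^*\|=O(N^{-1/2+\varepsilon})$. Moreover, if $\lambda$ is a simple eigenvalue of $D_i(x^*)$, then $D_i(\hat x_N)$ has an eigenvalue $\hat\lambda_N$ with*

$$|\hat\lambda_N-\lambda|=\begin{cases}O(N^{-1+\varepsilon})&\text{if }|\lambda|=1,\\ O(N^{\varepsilon}|\lambda|^{-N})&\text{if }|\lambda|>1.\end{cases}$$

Up to the factor $N^\varepsilon$, these are the rates of least squares for a first-order autoregression observed without noise.

### B. Other extensions

The proofs of Theorems 1 and 3 are unchanged if $H_i$ and $R_i$ are twice differentiable functions of $x$. They also allow $W_i(k)$ and $V_i(k)$ to be correlated, with a twice differentiable cross-covariance, provided that $F_i(x)$ is stable. The cross terms are then included in $\Sigma_i$ and $\Phi_i$, and (3) still holds.

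This covers scalar ARMA models in observer canonical form with an invertible moving-average part. For these models we need no restriction on the autoregressive roots and no positive real condition.

## VIII. Application

In the gas-leak model of [1, Appendix B], each sensor has a scalar output. The transfer function from the noise driving the leak intensity to this output has a denominator that does not depend on the source location $x$. Its numerator is smooth in $x$.

When the intensity process is stable, as in the experiments of [1], the only unstable pole is a simple pole at $z=1$. It represents the accumulated gas, and its residue is nonzero for every $x$. This pole puts the model outside the hypotheses of [1, Theorem 2].

The observer canonical realization is observable, and it is stabilizable because the pole at $1$ is not cancelled. Conditions 1–3 therefore hold. By Theorem 1(a), the algorithm finds the leak whenever the sensor positions make its location identifiable.

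## IX. Conclusions

Distributed and recursive estimation in linear state-space models is globally solvable without stability. The remaining restriction, on repeated explosive eigenvalues, cannot be removed in general.

Our results are asymptotic, and the length of a sweep grows exponentially with $d$. We have not shown that the estimates have the smallest asymptotic covariance. It also remains open whether the rates of Theorem 3 can be reached with bounded computation per slot.

## Appendix

### A. Proof of Theorem 1

We first show that $\Pi_i(N)$ converges. We then show that the zeros of the limiting cost lie in $X^*$, and finally we analyze the iterates. Parts 1)–3) concern one sensor, whose index we omit.

#### 1) Growth of the unstable state

Choose coordinates in which $D(x^*)=\operatorname{diag}(D_s,D_0,D_e)$, with eigenvalues inside, on and outside the unit circle, respectively. Split $\Theta$ and $W$ in the same way. Steps concerning an absent block are skipped. With $\Theta_u=(\Theta_0,\Theta_e)$ and $O(x^*)=[O_s\ \ O_u]$,

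$$Y(k)=O_u\Theta_u(k)+\eta(k),\qquad \eta(k)=O_s\Theta_s(k)+\nu(k).$$

The vector $\eta(k)$ is a linear function of $Z(k)=(\Theta_s(k),e(k),\dots,e(k+L-1))$, and

$$Z(k+1)=AZ(k)+Be(k+L) \tag{7}$$

for a stable matrix $A$. Hence $\sum_{k\le N}\|Z(k)\|^2=O(N)$. Put $\mu_N=\max_{k\le N+1}\|Z(k)\|$. If the noise has a moment of order $\alpha\ge2$, then $\max_{k\le N}\|e(k)\|=o(N^{1/\alpha})$, and so $\mu_N=o(N^{1/\alpha})$.

**Lemma 1.** *Let $U_N=\sum_{k\le N}\Theta_u(k)\Theta_u(k)^T$. For every $\varepsilon>0$,*

$$\|U_N^{-1/2}\|=O(N^{-1+\varepsilon}),\qquad \kappa_N:=\Big\|\sum_{k\le N}\eta(k)\Theta_u(k)^TU_N^{-1/2}\Big\|=O(N^\varepsilon+\mu_N).$$

*If $\theta$ is an eigenvector of $\operatorname{diag}(D_0,D_e)$ with an explosive eigenvalue $\lambda$, then $\|U_N^{-1/2}\theta\|=O(|\lambda|^{-N})$.*

*Proof.* Let $D_0$ have size $n\le q$. For $w\in\mathbb R^n$, write $s(k)=w^T\Theta_0(k)$ and $|w|_N^2=\sum_{k\le N}s(k)^2$. The positive constants $c,C$ are deterministic in Step 1. Afterwards they may depend on the sample path, but never on $N$ or $w$.

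For every $t\ge1$, the eigenvalues of $D_0^t$ have modulus one. The Cayley–Hamilton theorem therefore gives

$$I=\sum_{l=1}^n\alpha_{l,t}D_0^{lt},\qquad D_0^{nt}=\sum_{l=1}^n\beta_{l,t}D_0^{(n-l)t},\qquad |\alpha_{l,t}|,\,|\beta_{l,t}|\le2^q. \tag{8}$$

*Step 1: lower bound on the unit-circle part.* Let $Q_0=\operatorname{Cov}W_0$ and $\Gamma_j=\sum_{l<j}D_0^lQ_0(D_0^T)^l$. Apply the first identity in (8) to $w^T$, take squared norms, and sum over $t\le T$. This gives

$$T\|w\|^2\le C\sum_{l\le nT}\|w^TD_0^l\|^2.$$

Stabilizability gives $\Gamma_n\succ0$, so the right side is at most $Cw^T\Gamma_{n(T+1)}w$. Thus $\Gamma_j\succeq cjI$ for all large $j$.

Fix a unit vector $w$. Given $\Theta(1)$ and the noise before time $k$, we have $s(k+j)=b+\chi$. Here $b$ is known, and $\chi$ is a sum of independent centered terms of the form $u^TW_0(l)$, with total variance $\sigma^2=w^T\Gamma_jw$.

The seminorms $\mathsf E|u^TW_0|$ and $(u^TQ_0u)^{1/2}$ have the same kernel, so they are equivalent. By (P4) and Jensen's inequality, $\mathsf E|\chi|\ge c\sigma$. Hence

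$$\mathsf E|b+\chi|\ge\max\{|b|,\,c\sigma-|b|\}\ge c'(|b|+\sigma).$$

The Paley–Zygmund inequality now shows that $s(k+j)^2\ge cj$ with conditional probability at least $c$, for all large $j$.

Divide the first $N$ slots into blocks of length $2T$, where $T=\lfloor N^{1-\varepsilon}\rfloor$ and $0<\varepsilon<1$. Given the past, the fraction of slots in the second half of a block with $s(k)^2\ge cT$ has mean at least $c$. So each block contributes at least $c'T^2$ to $|w|_N^2$ with conditional probability at least $c'$. By Azuma's inequality,

$$\Pr\big(|w|_N^2<c''N^{2-\varepsilon}\big)\le\exp(-c''N^\varepsilon)$$

for large $N$.

Since $\|D_0^k\|=O(k^{q-1})$, we eventually have $|w|_N\le N^{q+2}\|w\|$ for all $w$. Take a union bound over an $N^{-q-2}$-net of the unit sphere, which has polynomial size, and apply the Borel–Cantelli lemma. Eventually,

$$|w|_N\ge N^{1-\varepsilon}\|w\|\quad\text{for all }w. \tag{9}$$

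*Step 2: no late sample dominates.* Let $T=\lfloor N^{1/(4q)}\rfloor$, $t\le T$ and $N/2\le k\le N+1$. Express the states at times $k-lt$, $0\le l\le n$, through $\Theta_0(k-nt)$ and the subsequent noise. The second identity in (8) gives

$$s(k)=\sum_{l=1}^n\beta_{l,t}\,s(k-lt)+O(T^q\sqrt N\,\|w\|).$$

Squaring and averaging over $t$ gives $s(k)^2\le C|w|_N^2/T+CT^{2q}N\|w\|^2$. By (9) with $\varepsilon=1/8$,

$$\max_{N/2\le k\le N+1}|s(k)|\le CN^{-1/(8q)}|w|_N. \tag{10}$$

*Step 3: correlation with the stable part.* In this step, give $Z$ a norm in which $\|A\|=\rho<1$. Let

$$m_N(w)=\sum_{k\le N}Z(k)s(k),\qquad \kappa_N^0=\sup_{w\ne0}\frac{\|m_N(w)\|}{|w|_N}.$$

Since $w^TD_0\Theta_0(k)=s(k+1)-w^TW_0(k)$, relations (9) and (10) give $|D_0^Tw|_N\le(1+o(1))|w|_N$, uniformly in $w$. By (7),

$$\begin{aligned}m_N(w)={}&A\,m_N(D_0^Tw)+B\sum_{k\le N}e(k+L)\,w^TD_0\Theta_0(k)\\&+\sum_{k\le N}Z(k+1)\,w^TW_0(k)+Z(1)s(1)-Z(N+1)s(N+1).\end{aligned}$$

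The second term is $O(\log N)|w|_N$ by (P1). The third is $O(N)\|w\|$, which is $O(N^\varepsilon)|w|_N$ by (9). The last two are $O(1+\mu_N)|w|_N$. Therefore

$$\kappa_N^0\le(\rho+o(1))\kappa_N^0+O(N^\varepsilon+\mu_N),$$

and so $\kappa_N^0=O(N^\varepsilon+\mu_N)$.

*Step 4: the explosive part.* Solving the recursion backwards gives

$$\Theta_e(k)=D_e^{k-1}\vartheta+\zeta(k),\qquad \zeta(k)=-\sum_{l\ge0}D_e^{-l-1}W_e(k+l),\qquad \vartheta=\Theta_e(1)-\zeta(1), \tag{11}$$

with $\|\zeta(k)\|=O(\sqrt k)$.

Let $v$ be a left eigenvector of $D_e$ with eigenvalue $\lambda$. The variable $\chi=-v^H\zeta(1)$ satisfies $\lambda\chi=\xi+\chi'$, where $\xi=v^HW_e(1)$ and $\chi'$ has the law of $\chi$ and is independent of $\xi$.

Suppose that $\chi$ has atoms, and let $\mathcal A$ be the finite set of atoms of maximal mass. Maximality forces $\lambda\mathcal A-\xi=\mathcal A$ almost surely. Comparing centroids shows that $\xi$ is constant, contrary to stabilizability. Thus $\chi$ has no atoms. It is independent of $\Theta(1)$, so $v^H\vartheta\ne0$ almost surely.

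By Condition 3, there are only finitely many such $v$ up to scale. The eigenvector test for controllability then shows that, almost surely, the vectors $D_e^{-l}\vartheta$, $0\le l<q$, span the explosive subspace.

For a vector $w_e$, put $y(k)=w_e^TD_e^{k-1}\vartheta$ and $u^T=w_e^TD_e^{N-1}$, so that $y(N-l)=u^TD_e^{-l}\vartheta$. Write $\|y\|$ for the Euclidean norm over $k\le N$. The spanning property and the stability of $D_e^{-1}$ give, for some $\rho_e<1$,

$$\|u\|\le C\|y\|,\qquad |y(N-l)|\le C\rho_e^{\,l}\|y\|,\qquad \|w_e\|\le C\rho_e^N\|y\|. \tag{12}$$

*Step 5: combining the parts.* For $\bar w=(w,w_e)$,

$$\bar w^T\Theta_u(k)=s(k)+y(k)+w_e^T\zeta(k).$$

By (12), the last sequence has norm $O(N\rho_e^N)\|y\|$. Splitting the sum at $N/2$ and using (10) and (12) gives $\sum_{k\le N}s(k)y(k)=o(1)|w|_N\|y\|$. Hence, eventually and for all $\bar w$,

$$(\bar w^TU_N\bar w)^{1/2}\ge\tfrac12\big(|w|_N+\|y\|\big). \tag{13}$$

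With (9) and (12), this proves the first claim. Step 3 and (12) give

$$\Big\|\sum_{k\le N}Z(k)\,\bar w^T\Theta_u(k)\Big\|\le C\kappa_N^0|w|_N+C\mu_N\|y\|,$$

which proves the second claim by (13). Finally, for the eigenvector $\theta$, we have $|\bar w^T\theta|\le C|\lambda|^{-N}\|u\|$. The third claim follows from (12) and (13). ∎

#### 2) Limit of the statistic

Let $\Xi=\Sigma(x^*)+O_s\Gamma_sO_s^T$ be the limiting covariance of $\eta(k)$, where $\Gamma_s$ is that of $\Theta_s(k)$. By observability, $O_u$ has full column rank. Let $\mathcal U$ be its range, and define

$$\Pi^*=\lim_{t\to\infty}(\Xi+tO_uO_u^T)^{-1}=\Xi^{-1}-\Xi^{-1}O_u(O_u^T\Xi^{-1}O_u)^{-1}O_u^T\Xi^{-1}.$$

Section IV-A shows that $c(x^*;\Pi^*)=0$. The formula also gives

$$\Pi^*u=0\quad(u\in\mathcal U),\qquad \Pi^*\Xi h=h\quad(h\perp\mathcal U). \tag{14}$$

**Lemma 2.** *We have $\|\Pi(N)-\Pi^*\|\to0$ almost surely. The error is $O(N^{-\gamma})$ for some $\gamma>0$ if the noise has a moment of order greater than 2. It is $O(\sqrt{\log\log N/N})$ if the noise has fourth moments.*

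*Proof.* Let $\hat\Gamma=N^{-1}\sum_{k\le N}Z(k)Z(k)^T$. By (7), the matrix $\hat\Gamma-A\hat\Gamma A^T$ is the sum of

- the average of $Be(k+L)e(k+L)^TB^T$;
- the average of $AZ(k)e(k+L)^TB^T$ and its transpose;
- a boundary term of size $O(\mu_N^2/N)$.

The first term converges at the stated rates by (P3) or (P2). For the second, extend the noise to negative times. Then $Z$ differs from a stationary solution of (7) by a geometrically decaying term, and (P2) gives the bound $O(\sqrt{\log\log N/N})$. The map $\Gamma\mapsto\Gamma-A\Gamma A^T$ is invertible. Hence $N^{-1}\sum_{k\le N}\eta(k)\eta(k)^T\to\Xi$ at the stated rates.

Put $K_N=\sum_{k\le N}\eta(k)\Theta_u(k)^TU_N^{-1}$ and $\hat O=O_u+K_N$. Completing the square gives

$$S(N)=N\Xi_N+\hat OU_N\hat O^T,\qquad \Xi_N=\frac1N\Big(I+\sum_{k\le N}\eta(k)\eta(k)^T-K_NU_NK_N^T\Big). \tag{15}$$

By Lemma 1,

$$\|K_NU_NK_N^T\|=\kappa_N^2,\qquad \|K_N\|=O(\kappa_NN^{-1+\varepsilon}),\qquad \|NU_N^{-1}\|=O(N^{-1+2\varepsilon}).$$

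Since $\mu_N=o(N^{1/\alpha})$, the triple $(\Xi_N,\hat O,NU_N^{-1})$ tends to $(\Xi,O_u,0)$ at the stated rates. The matrix inversion lemma gives

$$\Pi(N)=\Xi_N^{-1}-\Xi_N^{-1}\hat O\big(NU_N^{-1}+\hat O^T\Xi_N^{-1}\hat O\big)^{-1}\hat O^T\Xi_N^{-1}. \tag{16}$$

This is a smooth function of the triple near its limit, where it equals $\Pi^*$. ∎

#### 3) Zeros of the limiting cost

A star denotes evaluation at $x^*$, and unstarred matrices are evaluated at $x$. If $\ell^TO=0$, then $M\Sigma\ell=\Sigma\ell$. Therefore

$$\ell^T-\ell^T\Sigma\Pi^*=\ell^T\Sigma\,\psi(x;\Pi^*). \tag{17}$$

**Lemma 3.** *If $x\in X$ and $c(x;\Pi^*)=0$, then $E=E^*$ and $\Lambda=\Lambda^*$.*

*Proof.* By (14) and (17), every $\ell$ with $\ell^TO=0$ is orthogonal to $\mathcal U$ and satisfies $\ell^T(\Xi-\Sigma)h=0$ for all $h\perp\mathcal U$.

Next, $0\preceq\Pi^*\preceq\Sigma^{-1}$ implies $\Pi^*\Sigma\Pi^*\preceq\Pi^*$. Evaluating this at $\Xi h$ gives $h^T\Sigma h\le h^T\Xi h$ for $h\perp\mathcal U$. Thus the Hermitian form

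$$\gamma(h,h')=h^H(\Xi-\Sigma)h'$$

is positive semidefinite on the complexification of $\mathcal U^\perp$. It vanishes whenever one argument annihilates $O$.

*The two models have the same unstable trajectories.* We have shown that $\mathcal U\subseteq\operatorname{range}O$. So for each $\theta$ in the unstable subspace of $D^*$, there is a unique vector $\iota\theta$ such that

$$HD^k\iota\theta=H(D^*)^k\theta\qquad(k<L).$$

The difference of the two sides obeys a recurrence of order $2q$, so equality holds for all $k$. By observability, $\iota$ is injective and $D\iota=\iota D^*$. Its range $\mathcal V$ is therefore a $D$-invariant subspace of the unstable subspace of $D$, and $O\mathcal V=\mathcal U$.

Suppose that $\mathcal V$ is a proper subspace of it. Then there is $w\perp\mathcal V$, $w\neq0$, with $w^HD=\lambda w^H$ and $|\lambda|\ge1$. Choose $h$, supported on the first $q$ blocks of the window, with $h^HO=w^H$. Let $h'$ be $h$ delayed by one block, so that $h'^HO=\lambda w^H$. Both vectors are orthogonal to $\mathcal U$, and $h'-\bar\lambda h$ annihilates $O$. Hence

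$$\gamma(h',h')=|\lambda|^2\gamma(h,h)\ge\gamma(h,h).$$

On the other hand, $h^H\Xi h$ is the limiting variance of $h^HY(k)$, and $h'^HY(k)=h^HY(k+1)$. Thus $h'^H\Xi h'=h^H\Xi h$. Under model $x$ we have $h'^H\nu(k)=w^HW(k)+h^H\nu(k+1)$, and the two terms are independent. Thus $h'^H\Sigma h'=h^H\Sigma h+w^HQw$. It follows that

$$\gamma(h',h')=\gamma(h,h)-w^HQw<\gamma(h,h),$$

a contradiction. So $\mathcal V$ is the whole unstable subspace of $D$.

*The two models have the same $\Phi$.* Let

$$a(z)=\det(zI-D)\det(zI-D^*)=\sum_{l=0}^{2q}a_lz^l.$$

Under either model, $\sum_la_lr(k+l)$ is a moving average of order $2q$. Its spectral density is $|a|^2\Phi$ or $|a|^2\Phi^*$, respectively. Since $L=4q+1$, its covariances at lags up to $2q$ have the form $\ell^T\Sigma\ell'$ or $\ell^T\Xi\ell'$, where $\ell$ and $\ell'$ annihilate both $O$ and $O^*$. These agree because $\gamma(\ell,\ell')=0$. Hence $\Phi=\Phi^*$.

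*The two models have the same predictor.* By (3),

$$T:=E(E^*)^{-1}=E+EH(zI-D^*)^{-1}G^*.$$

Split each column of $G^*$ into its stable and unstable components. A stable component contributes a stable function. An unstable component $\theta$ contributes

$$EH(zI-D)^{-1}\iota\theta=H(zI-F)^{-1}\iota\theta,$$

which is also stable. Thus $T=I+\sum_{l\ge1}T_lz^{-l}$ is stable.

By (3) and $\Phi=\Phi^*$, we have $T\Lambda^*T^H=\Lambda$ on the unit circle. Averaging over the circle gives

$$\Lambda=\Lambda^*+\sum_{l\ge1}T_l\Lambda^*T_l^T\succeq\Lambda^*.$$

The models have the same unstable trajectories and the same $\Phi$, so their roles can be exchanged. This gives $\Lambda^*\succeq\Lambda$. Therefore $\Lambda=\Lambda^*$ and every $T_l$ is zero. ∎

**Lemma 4.** *Let $x^*$ be interior to $X$. If the derivative of $\psi(\cdot\,;\Pi^*)$ at $x^*$ vanishes in a direction $v$, then so do the derivatives of $E$ and $\Lambda$.*

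*Proof.* A subscript $t$ denotes evaluation at $x^*+tv$, and a dot denotes the derivative at $t=0$. We have $\psi(x^*+tv;\Pi^*)=O(t^2)$. By (14) and (17), for bounded vectors with $\ell^TO_t=0$, $u\in\mathcal U$ and $h\perp\mathcal U$,

$$\ell^Tu=O(t^2),\qquad \ell^T(\Xi-\Sigma_t)h=O(t^2).$$

The moving-average argument in Lemma 3, applied to the second relation, gives $\dot\Phi=0$.

Let $\theta$ lie in the unstable subspace of $D^*$, and put $\theta_t=O_t^\dagger O^*\theta$. The first relation gives $O_t\theta_t=O^*\theta+O(t^2)$. So the derivative of $HD_t^k\theta_t$ vanishes for $k<L$. This derivative is the output of a linear system of dimension $2q$, so it vanishes for all $k$. Differentiating the second identity in (3), applied to $\theta_t$, now gives

$$\dot EH(zI-D^*)^{-1}\theta=\frac{d}{dt}\Big[H(zI-F_t)^{-1}\theta_t\Big]_{t=0},$$

which is stable. As in Lemma 3, it follows that $\dot T=\dot E(E^*)^{-1}$ is stable. It also vanishes at infinity.

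Differentiating the third identity in (3) gives $\dot T\Lambda^*+\Lambda^*\dot T^H=\dot\Lambda$ on the unit circle. Comparing Fourier coefficients gives $\dot T=0$ and $\dot\Lambda=0$. ∎

#### 4) Rest of the proof

Restore the sensor index. Let $c(x)=\sum_ic_i(x;\Pi_i^*)$ and $X^\circ=\{x\in X:c(x)=0\}$. The function $c$ is locally Lipschitz. So $X^\circ$ is closed, and Lemma 3 gives $x^*\in X^\circ\subseteq X^*$.

Let $\delta_j=\sum_i\|\bar\Pi_i-\Pi_i^*\|_F$ during sweep $j$. By (2), replacing $\bar\Pi_i$ with $\Pi_i^*$ changes every score by at most $2\delta_j$. For any fixed $x^\circ\in X^\circ$ and all large $j$, some candidate lies within $\sqrt d\,2^{-j}$ of $x^\circ$, because projection is nonexpansive. Comparing the winner with this candidate gives

$$c(p_j)+\frac{\|p_j-x_s\|}{j}\le\frac{\|x^\circ-x_s\|}{j}+O(\delta_j+2^{-j}). \tag{18}$$

*Part (a).* Lemma 2 gives $\delta_j\to0$, so $c(p_j)\to0$. Every limit point of $\{p_j\}$ therefore lies in $X^\circ$. The iterates produced in sweep $j+1$ are within $1/j$ of $p_j$, which proves (a).

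*Part (b).* Sweep $j$ starts no earlier than slot $2^{j-1}$, so Lemma 2 gives $\delta_j=o(1/j)$. Take $x^\circ$ to be a point of $X^\circ$ nearest to $x_s$. By (18),

$$\limsup_j\|p_j-x_s\|\le\|x^\circ-x_s\|.$$

Thus $\{p_j\}$ is bounded, and each of its limit points is a point of $X^\circ$ nearest to $x_s$.

The nearest point is unique wherever the distance to $X^\circ$ is differentiable. By Rademacher's theorem, this holds for almost every $x_s$. It is unique for every $x_s$ when $X^\circ=\{x^*\}$. This proves (b).

*Part (c).* By Lemma 4, the stacked Jacobian of the functions $\psi_i(\cdot\,;\Pi_i^*)$ has full column rank at $x^*$. Hence, for some $\sigma>0$ and all $x$ near $x^*$,

$$c(x)\ge\sum_i\|\psi_i(x;\Pi_i^*)\|_F\ge\sigma\|x-x^*\|. \tag{19}$$

Part (b) gives $p_j\to x^*$. Then (18) with $x^\circ=x^*$ gives $(\sigma-1/j)\|p_j-x^*\|=o(1/j)$. So $x^*\in X_j$ for all large $j$.

Put $\delta(N)=\sum_i\|\Pi_i(N)-\Pi_i^*\|$. Each $\psi_i$ is affine in $\Pi$ and twice differentiable in $x$, and $\psi_i(x^*;\Pi_i^*)=0$. Therefore

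$$\operatorname{vec}\psi_i(x_N;\Pi_i(N))=J_i(x_N-x^*)+O\big(\|x_N-x^*\|^2+\delta(N)\big).$$

The matrix $C_m$ converges to a positive definite limit, and the projection in (5) eventually fixes $x^*$. Since $x_N\to x^*$, for large $N$ we obtain

$$\|x_{N+1}-x^*\|\le C\|x_N-x^*\|^2+C\delta(N)\le\tfrac12\|x_N-x^*\|+C\delta(N).$$

Iterating this inequality and using Lemma 2 proves (c). ∎

### B. Proof of Theorem 2

The eigenvalues of $K(x)$ are $\|x\|^2\pm\|x\|$. Hence $D(x)\succeq I/2$ and $Q(x)\succeq I/4$, and $D(x)$ has distinct eigenvalues unless $x=0$. This gives the claims about Conditions 1–3.

The gain is $G=DP(P+I)^{-1}$, where the Riccati solution $P$ is positive definite. So $G$ is invertible, and the expansion $E^{-1}=I+Gz^{-1}+DGz^{-2}+\cdots$ determines $D$. The traceless part of $D$ determines $x$. Thus every parameter is identifiable.

Let $\zeta$ be the centered stationary Gaussian sequence with covariance $2^{-|\tau|}/3$ at lag $\tau$. Consider two scalar Gaussian recursions, each with a standard normal initial value.

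- The recursion with coefficient $2$ and noise variance $1$ has, by (11), the form $2^{k-1}\vartheta+\zeta(k)$. Given $\zeta$, the variable $\vartheta$ has an everywhere positive density. The law of the path is therefore equivalent to the law obtained when $\vartheta$ is standard normal and independent of $\zeta$.
- The recursion with coefficient $1/2$ and noise variance $1/4$ has a law equivalent to its stationary law, which is the law of $\zeta$.

Let $\bar\zeta$ consist of two independent copies of $\zeta$. Its law is invariant under orthogonal maps. For $b\in\mathbb R^2$, let $P^b$ be the law of the sequence $2^{k-1}b+\bar\zeta(k)+V(k)$. Let $P_x$ be the law of the entire measurement record under $x$.

At $x=0$ we have $D=2I$ and $Q=I$. Hence $P_0$ is equivalent to the mixture of $P^b$ over $b\sim\mathcal N(0,I)$.

For $\|x\|=1$, there is an orthonormal pair $u,v$ with $K(x)=2uu^T$. Then

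$$D=2vv^T+\tfrac12uu^T,\qquad Q=vv^T+\tfrac14uu^T.$$

Hence $P_x$ is equivalent to the mixture of $P^{tv}$ over $t\sim\mathcal N(0,1)$. When $x$ is uniform on the circle, the line spanned by $v$ is uniform.

If an event is $P_0$-null, then it is $P^b$-null for Lebesgue-almost every $b$. By polar coordinates, it is $P_x$-null for almost every $x$ on the circle.

Now let a sequence of estimators converge to $0$ in $P_0$-probability. Some deterministic subsequence converges to $0$ almost surely under $P_0$. It then converges to $0$ almost surely under $P_x$, for almost every $x$ on the circle. At each such $x$ the estimators are inconsistent. Randomized estimators are covered by adjoining their independent random seed to the record. ∎

### C. Proof of Theorem 3

All moments are finite, so Lemma 1 gives $\kappa_N=O(N^\varepsilon)$ for every $\varepsilon>0$. We allow $\varepsilon$ to change from line to line. For each sensor, (16) gives

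$$\Pi(N)\hat O=\Xi_N^{-1}\hat O\big(NU_N^{-1}+\hat O^T\Xi_N^{-1}\hat O\big)^{-1}NU_N^{-1}.$$

Thus $\|\Pi(N)\hat OU_N^{1/2}\|=O(N^\varepsilon)$. By (14), also $\|\Pi^*\hat OU_N^{1/2}\|=\|\Pi^*K_NU_N^{1/2}\|=O(N^\varepsilon)$. Combining these bounds with (15) and Lemma 2 gives

$$\big\|(\Pi(N)-\Pi^*)S(N)^{1/2}\big\|=O(N^\varepsilon). \tag{20}$$

Eventually $x^*\in X_j$, so $\Psi_N(\hat x_N)\le\Psi_N(x^*)=O(N^\varepsilon)$. Moreover, $S(N)\succeq cNI$ for large $N$, and $\hat x_N\to x^*$ because the sets $X_j$ shrink to $x^*$. Lemma 2 and (19) then give $\|\hat x_N-x^*\|=O(N^{-1/2+\varepsilon})$.

Let $\theta$ be an eigenvector for the unstable eigenvalue $\lambda$, written in the coordinates of $\Theta_u$. Put $u=O_u\theta=\hat O\theta-K_N\theta$ and $g_N=\|U_N^{-1/2}\theta\|$. By (15),

$$\|S(N)^{-1/2}u\|\le\big(1+C\kappa_NN^{-1/2}\big)g_N=O(g_N).$$

Since $\Pi^*u=0$, relation (20) gives $\Pi(N)u=O(N^\varepsilon g_N)$. The bound on $\Psi_N$ gives $\psi(\hat x_N;\Pi(N))u=O(N^\varepsilon g_N)$. Together these show that $M(\hat x_N)\Sigma(\hat x_N)^{-1}u=O(N^\varepsilon g_N)$. Hence

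$$O(\hat x_N)\hat\theta_N=u+O(N^\varepsilon g_N)$$

for vectors $\hat\theta_N$ that converge to an eigenvector of $D(x^*)$ for $\lambda$.

Each block of $u$ is $\lambda$ times the preceding block. Subtracting $\lambda$ times the first $L-1$ blocks from the last $L-1$ blocks, and using observability, gives

$$(D(\hat x_N)-\lambda I)\hat\theta_N=O(N^\varepsilon g_N).$$

Multiply this by a unit left eigenvector of $D(\hat x_N)$ for its eigenvalue $\hat\lambda_N$ near $\lambda$. Since $\lambda$ is simple, the inner product of that vector with $\hat\theta_N$ stays bounded away from zero. Thus $|\hat\lambda_N-\lambda|=O(N^\varepsilon g_N)$, and the bounds on $g_N$ in Lemma 1 complete the proof. ∎
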